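\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\NSG}{\mathsf{NSG}}
\newcommand{\NoG}{\mathsf{NoG}}
\newcommand{\PG}{\mathsf{PG}}
\newcommand{\HG}{\mathsf{HG}}
\newcommand{\NS}{\mathsf{NS}}
\newcommand{\Pot}{\mathsf{P}}
\newcommand{\Har}{\mathsf{H}}

\begin{document}

\title{Decomposition of finite games: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{Primary 91A70}
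\keywords{Decomposition of games; potential games; harmonic games; duplicate strategies}

\begin{abstract}
\citet{APSV} show that, for any strictly positive weights $(\mu,\gamma)$, the space of finite games with given strategy sets is the orthogonal sum of a potential, a harmonic and a nonstrategic subspace.
We prove their theorem in full by evaluating two inner products, with no flows, operators or auxiliary lemmas.
We then give a formula for the components and a single argument for their compatibility with permutations, scalings, and duplicate or redundant strategies, when the weights of the two games are suitably matched.
\end{abstract}

\maketitle

\section{Introduction}

In a potential game one function records the incentives of all the players, and its maximizers are pure equilibria.
To measure how far a finite game is from having this property, \citet{CMOP} split it into a \emph{potential}, a \emph{harmonic} and a \emph{nonstrategic} component.
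These components change in an irregular way when a strategy is duplicated or a payoff is rescaled.
For this reason \citet{APSV} give each player $i$ positive weights $\mu^i$ on her own strategies and $\gamma^i$ on the strategy profiles of her opponents.
Their main theorem provides an orthogonal decomposition for every choice of $(\mu,\gamma)$, and their results on game transformations are deduced from it.

Their proof turns games into flows on a graph.
It uses an inner product on flows, gradient operators, their adjoints and their Moore--Penrose pseudo-inverses, and it goes through eleven lemmas and propositions.
The purpose of this paper is to read the theorem directly from the definitions.

To see how, take unit weights and two players with three and two strategies.
The inner product of \citet{CMOP} then counts the payoffs of the row player three times and those of the column player twice.
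Consider the following games.
\[
\begin{array}{|rr|rr|}
\hline
4&-6&-4&6\\ \hline
-2&3&2&-3\\ \hline
-2&3&2&-3\\ \hline
\multicolumn{4}{c}{g}
\end{array}
\qquad\quad
\begin{array}{|rr|rr|}
\hline
1&0&0&0\\ \hline
1&0&0&0\\ \hline
1&0&0&0\\ \hline
\multicolumn{4}{c}{e}
\end{array}
\qquad\quad
\begin{array}{|rr|rr|}
\hline
1&1&0&0\\ \hline
0&0&0&0\\ \hline
0&0&0&0\\ \hline
\multicolumn{4}{c}{e'}
\end{array}
\]
Games like $e$, which pay one player whenever her opponent makes a given choice, span the nonstrategic games.
The game $g$ is orthogonal to $e$ because $4-2-2=0$, and this is one of the equations that define a normalized game.
If we add the games like $e'$, which pay both players at one profile, we span the potential games.
The game $g$ is orthogonal to $e'$ because $3\cdot4+2\cdot(-6)=0$.
Since $g$ is normalized, this is the same as $(4+2)+(4+2)+(-6-6)=0$, which is one of the equations that define a harmonic game.

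The same happens for any number of players and any positive weights.
The equations that define normalized games express orthogonality to the nonstrategic games.
Those that define normalized harmonic games express orthogonality to the potential games.
Two nested subspaces cut a Euclidean space into three orthogonal pieces, and this is the theorem.

\subsection{Related literature}

Potential games are studied by \citet{MS}.
The decomposition with unit weights is Theorem~4.1 of \citet{CMOP}, and the general statement is Theorem~2.11 of \citet{APSV}.\footnote{Numbered references to \citet{APSV} and \citet{HRB20} are to their arXiv versions, dated April 2020 and February 2018, respectively.}
The only earlier proof of the general statement that we know is the original one, which consists of results A.1--A.11 of that paper.
We use none of them.

The idea of taking the orthogonal complement of the potential games within the space of games is not ours.
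\citet{HRB11} develop it with explicit bases.
The shortest earlier argument that we know, and the closest to ours, is that of \citet[Propositions~2.1 and~2.2]{HRB20}.
They combine two orthogonal decompositions, one into common-interest and zero-sum games and one into normalized and nonstrategic games, and find that the complement consists of the normalized zero-sum games.
\citet[Theorems~4.6--4.10]{Zhang} reaches the same class from a matrix whose columns span the potential games; see also \citet{CLZQ}.
For unit weights these columns are the games $e$ and $e'$ above.
\citet{WC} extend the matrix approach to weights that, like $\gamma$, depend on the strategies of the opponents, and \citet{LCH} examine the role of the inner product.

For finite games, \citet{HRB20} and \citet{Zhang} use the unweighted inner product.
Both point out that their decomposition is not that of \citet{CMOP}; the two agree when all players have the same number of strategies.
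The game $g$ above, for instance, is normalized and harmonic, but it is not zero-sum.
What we add is that the idea proves the whole $(\mu,\gamma)$-theorem, and that it can be carried out with no projection, no matrix and no decomposition into common-interest and zero-sum games.
In the special case covered by Hwang and Rey-Bellet the saving over their argument is modest.
For the general theorem it removes the entire apparatus of flows.

Explicit formulas in unweighted settings are given by \citet{Zhang} and, through the Hoeffding decomposition, by \citet[Lemma~1]{LLNK}, who trace theirs to earlier work.
Our formula averages the path sums by which \citet{MS} recover the potential of a potential game.
The random order that it uses is, read backwards, that of the weighted Shapley value \citep{KS}.
For cooperative games, \citet{ST} connect the Shapley value with the Hodge decomposition, and \citet{Lim} represents the components by sums along random paths.

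\subsection{Structure of the paper}

Section~\ref{se:decomposition} states the decomposition theorem and two complements to it.
Section~\ref{se:transformations} deals with game transformations.
The proofs are collected in Appendix~\ref{app:proofs}.
That of the main theorem comes first and depends only on Section~\ref{suse:notation}.

\section{Games and decompositions}
\label{se:decomposition}

\subsection{Notation and definitions}
\label{suse:notation}

We fix a set of players $N=\{1,\dots,n\}$ and, for each $i\in N$, a finite nonempty set of strategies $S^i$.
We put $S=\prod_j S^j$ and $S^{-i}=\prod_{j\neq i}S^j$.
A \emph{game} is a vector $g=(g^i)_{i\in N}$ of functions $g^i\colon S\to\R$, and $\G$ is the vector space of games.

Each player has a \emph{measure} $\mu^i\colon S^i\to(0,\infty)$ and a \emph{co-measure} $\gamma^i\colon S^{-i}\to(0,\infty)$.
We also regard $\gamma^i$ as a function on $S$ that does not depend on $s^i$.
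We write
\[
m^i=\sum_{t^i\in S^i}\mu^i(t^i),\qquad
\mu(s)=\prod_{j\in N}\mu^j(s^j),\qquad
\mu^{-i}(s^{-i})=\prod_{j\neq i}\mu^j(s^j).
\]
The set of mixed strategies of player $i$ is $\Delta(S^i)$, and $\bar\mu^i=\mu^i/m^i$ is one of them.
A function on $S$ is evaluated at mixed strategies by taking its expectation under independent draws.

The following classes and inner product are those of \citet{APSV}.
To lighten the notation we leave the weights out of the symbols for the classes.

\begin{definition}
\label{de:classes}
In the conditions below, $i\in N$, $s\in S$ and $t^i\in S^i$ are arbitrary unless they are summed over.
A game $g$ is
\begin{enumerate}
\item[(a)] \emph{nonstrategic}, written $g\in\NSG$, if $g^i(s)$ does not depend on $s^i$;

\item[(b)] \emph{$\mu$-normalized}, written $g\in\NoG$, if
\begin{equation}
\label{eq:normalized}
\sum_{t^i\in S^i}\mu^i(t^i)\,g^i(t^i,s^{-i})=0;
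\end{equation}

\item[(c)] \emph{$\gamma$-potential}, written $g\in\PG$, if a single function $\Psi\colon S\to\R$ satisfies
\begin{equation}
\label{eq:potential}
\gamma^i(s^{-i})\bigl(g^i(t^i,s^{-i})-g^i(s)\bigr)=\Psi(t^i,s^{-i})-\Psi(s);
\end{equation}

\item[(d)] \emph{$(\mu,\gamma)$-harmonic}, written $g\in\HG$, if
\begin{equation}
\label{eq:harmonic}
\sum_{i\in N}\sum_{t^i\in S^i}\mu^i(t^i)\,\gamma^i(s^{-i})\bigl(g^i(s)-g^i(t^i,s^{-i})\bigr)=0.
\end{equation}
\end{enumerate}
\end{definition}

The inner product of two games is
\begin{equation}
\label{eq:inner}
\langle g,f\rangle=\sum_{i\in N}m^i\sum_{s\in S}\mu(s)\,\gamma^i(s^{-i})^2\,g^i(s)\,f^i(s).
\end{equation}
The symbols $\perp$ and $\oplus$ denote orthogonal complements and orthogonal direct sums for \eqref{eq:inner}.

\subsection{The $(\mu,\gamma)$-decomposition}
\label{suse:main}

\begin{theorem}[{\citealp[Theorem~2.11]{APSV}}]
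\label{th:main}
For finite strategy sets and any strictly positive $\mu$ and $\gamma$,
\[
\G=(\NoG\cap\PG)\oplus(\NoG\cap\HG)\oplus\NSG.
\]
\end{theorem}

The proof consists in checking that $\NSG^\perp=\NoG$ and $\PG^\perp=\NoG\cap\HG$, with one inner product for each equality.
We denote the three components of a game $g$, in the order of the theorem, by $g_{\Pot}$, $g_{\Har}$ and $g_{\NS}$.

\subsection{Equilibria of harmonic games}
\label{suse:equilibria}

Given a vector $\beta$ of co-measures, the \emph{scaled game} $\beta\cdot g$ has payoffs $\beta^ig^i$.
The next result was also originally proved with flows.
It takes a few lines without them, like its analogue for normalized zero-sum games in \citet{HRB20}.

\begin{corollary}[{\citealp[Theorem~2.5]{APSV}}]
\label{co:equilibrium}
If $g$ is $(\mu,\gamma)$-harmonic, then $(\bar\mu^i)_{i\in N}$ is a completely mixed Nash equilibrium of $\gamma\cdot g$.
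\end{corollary}

\subsection{A formula for the components}
\label{suse:formula}

The original proof of Theorem~\ref{th:main} expresses the components through a pseudo-inverse.
They can be written down without it.

Fix a game $g$ and put $u^i=\gamma^ig^i$.
Start from a profile $s$ and let every player move exactly once.
Player $i$ moves at an exponential time of rate $m^i$ and replaces her strategy with a draw from $\bar\mu^i$; all times and draws are independent.
Her \emph{loss} is the value of $u^i$ just before her move minus its value just after.
Let $\Psi_g(s)$ be the expected sum of the $n$ losses.
Only the order of the moves matters, so this is a finite average.

\begin{proposition}
\label{pr:formula}
For every game $g$, player $i$ and profile $s$,
\begin{equation}
\label{eq:formula}
g_{\NS}^i(s)=g^i(\bar\mu^i,s^{-i}),\qquad
g_{\Pot}^i(s)=\frac{\Psi_g(s)-\Psi_g(\bar\mu^i,s^{-i})}{\gamma^i(s^{-i})},
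\end{equation}
and $g_{\Har}=g-g_{\NS}-g_{\Pot}$.
\end{proposition}

\begin{example}
\label{ex:pennies}
The opening example of \citet{APSV} is matching pennies with one row duplicated.
Its payoffs are $g^1=ab=-g^2$, where $a=(1,-1,-1)$ is a function of the row and $b=(1,-1)$ is a function of the column.
With unit weights the row player moves first with probability $3/5$.
The expected losses are then $(a+\frac13)b$ for her and $\frac13b$ for her opponent.
In the other order they are $0$ for her and $-ab$ for her opponent.
Hence
\[
\Psi_g=\tfrac35\bigl(a+\tfrac23\bigr)b-\tfrac25ab=\tfrac15(a+2)b,\qquad
g_{\Pot}^1=\tfrac15\bigl(a+\tfrac13\bigr)b,\qquad
g_{\Pot}^2=\Psi_g.
\]
The upper left entry of $g_{\Pot}$ is $(4/15,3/5)$, as in their table.
If the rows have weights $(1,\frac12,\frac12)$ instead, the two orders are equally likely and give $ab$ and $-ab$, so that $g_{\Pot}=0$.
\end{example}

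\section{Decompositions and game transformations}
\label{se:transformations}

\citet{APSV} treat permutations, scalings, duplicate strategies and redundant strategies separately.
All four are instances of one construction, in which every strategy of the new game stands for a mixed strategy of the old one.

\begin{definition}
\label{de:substitution}
Let the same players have other finite strategy sets $\tilde S^i$, with strictly positive weights $(\tilde\mu,\tilde\gamma)$.
A \emph{substitution} is a family of maps $K^i\colon\tilde S^i\to\Delta(S^i)$ such that
\begin{equation}
\label{eq:substitution}
\sum_{r^i\in\tilde S^i}\tilde\mu^i(r^i)\,K^i(r^i)=\mu^i\qquad\text{for all }i\in N.
\end{equation}
It transforms a function $h$ on $S$ and a game $g$ on $S$ into
\[
(Kh)(r)=h\bigl(K^1(r^1),\dots,K^n(r^n)\bigr)
\qquad\text{and}\qquad
(Tg)^i=\frac{K(\gamma^ig^i)}{\tilde\gamma^i}.
\]
\end{definition}

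\begin{theorem}
\label{th:commute}
For every substitution and every game $g$, the components of $Tg$ in the $(\tilde\mu,\tilde\gamma)$-decomposition are the images under $T$ of the corresponding components of $g$ in the $(\mu,\gamma)$-decomposition.
\end{theorem}

\subsection{Permutations and scalings}

Let $\tilde S^i=S^i$ for all $i$.
If each $K^i$ is a permutation of $S^i$, and if $\tilde\mu^i=\mu^i\circ K^i$ and $\tilde\gamma^i=K\gamma^i$, then $T$ relabels the strategies.
If each $K^i$ is the identity, and if $\tilde\mu^i=\mu^i$ and $\tilde\gamma^i=\gamma^i/\beta^i$, then $Tg=\beta\cdot g$.
These two cases of Theorem~\ref{th:commute} are Proposition~3.6 and Theorem~3.10 of \citet{APSV}.

\subsection{Duplicate and redundant strategies}

Fix a player $i$ and $\alpha\in\Delta(S^i)$.
Let $\tilde S^i=S^i\cup\{s_0^i\}$, where $s_0^i$ is a new strategy, and let $\tilde S^j=S^j$ for $j\neq i$.
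The \emph{extension} of a game $g$ is the game $\tilde g$ that agrees with $g$ on $S$ and satisfies $\tilde g^j(s_0^i,s^{-i})=g^j(\alpha,s^{-i})$ for all $j$ and $s^{-i}$.
In $\tilde g$ the strategy $s_0^i$ is called \emph{redundant}, and a \emph{duplicate} if $\alpha$ is pure.

\begin{corollary}
\label{co:redundant}
Let $(\mu,\gamma)$ and $(\tilde\mu,\tilde\gamma)$ be strictly positive weights such that
\begin{enumerate}
\item[(i)] $\mu^i(t^i)=\tilde\mu^i(t^i)+\alpha(t^i)\,\tilde\mu^i(s_0^i)$ for $t^i\in S^i$, and $\mu^j=\tilde\mu^j$ for $j\neq i$;
\item[(ii)] each $\tilde\gamma^j$ agrees with $\gamma^j$ on $S$, and $\tilde\gamma^j(s_0^i,s^{-i})=\gamma^j(t^i,s^{-i})$ for all $s^{-i}$ whenever $\alpha(t^i)>0$.
\end{enumerate}
Then the components of $\tilde g$ are the extensions of those of $g$.
In particular, the components of $g$ are the restrictions to $S$ of those of $\tilde g$.
\end{corollary}

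For pure $\alpha$ this gives Theorems~3.15 and~3.19 of \citet{APSV}, read as in the remark below.
When each co-measure is constant it gives their Theorem~3.22, which is stated there without proof.

\begin{remark}
For a duplicate, (ii) copies the value of $\gamma^j$ to the new strategy.
This is the rule used in the proof of Lemma~3.14 of \citet{APSV}, although their Definition~3.13, as printed, splits the value between the two copies.
Splitting does not work.
Matching pennies is harmonic for unit weights.
Give its extension in Example~\ref{ex:pennies} the weights $\mu^1=\gamma^2=(1,\frac12,\frac12)$ and $\mu^2=\gamma^1=(1,1)$.
On the duplicated rows the left-hand side of \eqref{eq:harmonic} is then $2g^1+g^2\neq0$.
\end{remark}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection*{Proofs of Section~\ref{suse:main}}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $e_{i,s^{-i}}$ be the game that pays player $i$ one unit whenever the others play $s^{-i}$, all other payoffs being zero.
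These games span $\NSG$, and by \eqref{eq:inner}
\[
\langle g,e_{i,s^{-i}}\rangle
=m^i\,\mu^{-i}(s^{-i})\,\gamma^i(s^{-i})^2\sum_{t^i\in S^i}\mu^i(t^i)\,g^i(t^i,s^{-i}).
\]
This is a positive multiple of the left-hand side of \eqref{eq:normalized}.
Hence $\NSG^\perp=\NoG$.

Let $e_s$ be the game that pays every player $i$ the amount $1/\gamma^i(s^{-i})$ at the profile $s$, and zero elsewhere.
Divided by $\gamma^i(s^{-i})$, condition \eqref{eq:potential} says that $g-\sum_s\Psi(s)e_s$ is nonstrategic.
So $\PG$ is spanned by $\NSG$ and the games $e_s$.
By \eqref{eq:inner},
\[
\langle g,e_s\rangle=\mu(s)\sum_{i\in N}m^i\,\gamma^i(s^{-i})\,g^i(s).
\]
For $g\in\NoG$ the last sum is the left-hand side of \eqref{eq:harmonic}, because there the terms in $g^i(t^i,s^{-i})$ add up to zero by \eqref{eq:normalized}.
Hence $\PG^\perp=\NoG\cap\HG$.

Since $\NSG\subset\PG$ and $\G$ has finite dimension,
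\[
\G=\PG\oplus\PG^\perp=\NSG\oplus(\NSG^\perp\cap\PG)\oplus\PG^\perp.
\]
Substituting the two complements gives the theorem.
\end{proof}

In the remaining proofs we write $u^i=\gamma^ig^i$.
A game is normalized if and only if $u^i(\bar\mu^i,\cdot)=0$ for all $i$.
As just seen, a normalized game is harmonic if and only if
\begin{equation}
\label{eq:zero-sum}
\sum_{i\in N}m^iu^i=0,
\end{equation}
which recovers Proposition~A.8 of \citet{APSV}.

\subsection*{Proofs of Section~\ref{suse:equilibria}}

\begin{proof}[Proof of Corollary~\ref{co:equilibrium}]
Subtracting $g_{\NS}$ changes neither \eqref{eq:harmonic} nor the gains from deviations in $\gamma\cdot g$, so we may assume that $g$ is normalized.
Evaluate \eqref{eq:zero-sum} when player $i$ plays $s^i$ and every $j\neq i$ plays $\bar\mu^j$.
The term of each $j\neq i$ vanishes by normalization.
Thus every strategy $s^i$ gives player $i$ expected payoff zero in $\gamma\cdot g$.
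\end{proof}

\subsection*{Proofs of Section~\ref{suse:formula}}

\begin{proof}[Proof of Proposition~\ref{pr:formula}]
Write $\Psi=\Psi_g$ and $M=\sum_im^i$.
Let $\Psi_{-i}(s)$ be the expected sum of the losses when player $i$ never moves and the others move as before.
Player $i$ is the first to move with probability $m^i/M$.
Given this event, the remaining waiting times of the others are again independent and exponential, with the same rates.
Conditioning on the first mover and on her draw, we get
\begin{equation}
\label{eq:first-move}
M\Psi(s)=\sum_{i\in N}\sum_{t^i\in S^i}\mu^i(t^i)\bigl(u^i(s)-u^i(t^i,s^{-i})+\Psi_{-i}(t^i,s^{-i})\bigr).
\end{equation}

Now let the initial strategy of player $i$ be an independent draw from $\bar\mu^i$, and condition on all the times and on the draws of the other players.
Her old and new strategies both have law $\bar\mu^i$.
Therefore her own expected loss is zero, and the expected loss of any other player is the same as if she had never moved.
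This shows that $\Psi(\bar\mu^i,s^{-i})=\Psi_{-i}(\bar\mu^i,s^{-i})$, so $\Psi_{-i}$ can be replaced with $\Psi$ in \eqref{eq:first-move}.
Since $M=\sum_i\sum_{t^i}\mu^i(t^i)$, the result is
\begin{equation}
\label{eq:residual}
\sum_{i\in N}\sum_{t^i\in S^i}\mu^i(t^i)\bigl((u^i-\Psi)(s)-(u^i-\Psi)(t^i,s^{-i})\bigr)=0.
\end{equation}

Let $\ell$ and $p$ be the games given by the two right-hand sides in \eqref{eq:formula}.
Then $\ell$ is nonstrategic, $g-\ell$ and $p$ are normalized, and $p$ satisfies \eqref{eq:potential} with $\Psi$.
So $g-\ell-p$ is normalized, and it is harmonic by \eqref{eq:residual}.
By the uniqueness in Theorem~\ref{th:main}, $\ell=g_{\NS}$ and $p=g_{\Pot}$.
\end{proof}

\subsection*{Proofs of Section~\ref{se:transformations}}

\begin{proof}[Proof of Theorem~\ref{th:commute}]
The map $T$ is linear, so by the uniqueness in Theorem~\ref{th:main} it suffices to show that it sends each of the three subspaces into its counterpart.
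The scaled payoffs of $Tg$ are $\tilde\gamma^i(Tg)^i=Ku^i$.

If $h$ does not depend on $s^i$, then $Kh$ does not depend on $r^i$.
Taking $h=u^i$ shows that $T$ preserves nonstrategic games.
Taking $h=u^i-\Psi$ shows that it sends a $\gamma$-potential game with potential $\Psi$ to a $\tilde\gamma$-potential game with potential $K\Psi$.

By \eqref{eq:substitution}, and since expectations are linear in the mixed strategy of player $i$,
\[
\sum_{r^i\in\tilde S^i}\tilde\mu^i(r^i)\,(Ku^i)(r^i,r^{-i})
=m^i\,u^i\bigl(\bar\mu^i,(K^j(r^j))_{j\neq i}\bigr).
\]
So $T$ preserves normalized games.
Finally, \eqref{eq:substitution} shows that $\tilde\mu^i$ has total mass $m^i$.
Applying $K$ to \eqref{eq:zero-sum}, we see that $T$ preserves normalized harmonic games.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:redundant}]
Put $K^i(s_0^i)=\alpha$ and send every other strategy of every player to itself.
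Condition (i) is then \eqref{eq:substitution}.
For any game $g$, condition (ii) gives $Tg=g$ on $S$ and
\[
(Tg)^j(s_0^i,s^{-i})
=\sum_{t^i\in S^i}\alpha(t^i)\,\frac{\gamma^j(t^i,s^{-i})}{\tilde\gamma^j(s_0^i,s^{-i})}\,g^j(t^i,s^{-i})
=g^j(\alpha,s^{-i}).
\]
Thus $T$ is the extension map, and Theorem~\ref{th:commute} applies.
\end{proof}

\section{List of symbols}

\noindent
\begin{tabular}{p{.17\textwidth}p{.75\textwidth}}
$e_{i,s^{-i}}$, $e_s$ & spanning games in the proof of Theorem~\ref{th:main}\\
$g_{\Pot}$, $g_{\Har}$, $g_{\NS}$ & potential, harmonic and nonstrategic components of $g$\\
$\G$ & space of games\\
$\HG$ & $(\mu,\gamma)$-harmonic games\\
$K$, $T$ & action of a substitution on functions and on games\\
$m^i$ & total mass of $\mu^i$\\
$\NoG$ & $\mu$-normalized games\\
$\NSG$ & nonstrategic games\\
$\PG$ & $\gamma$-potential games\\
$u^i$ & scaled payoff $\gamma^ig^i$\\
$\gamma^i$ & co-measure of player $i$\\
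$\mu^i$, $\bar\mu^i$ & measure of player $i$ and its normalization\\
$\Psi_g$ & expected sum of the losses, defined in Section~\ref{suse:formula}\\
$\langle\cdot,\cdot\rangle$ & inner product on $\G$, defined in \eqref{eq:inner}
\end{tabular}

\end{document}
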